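# The Limits of Bayesian Inference Forgetting by Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian inference forgetting removes a datum from a set of posterior samples by adding one vector to every sample. Its certificate assumes a Gaussian posterior. This paper studies how far the method can be improved by better vectors, added noise, or other coordinates. Under a posterior concentration assumption, we prove that any such update has KL error $o(1/n)$ only if the posterior is asymptotically Gaussian. For an overfitted Gaussian mixture and a small Bayesian neural network, no such update beats doing nothing by more than a constant factor in total variation. For updates without noise, we prove that the errors satisfy $\sum_n\sqrt{\varepsilon_n}=\infty$ in every model whose prior on distributions has no atoms. In regular $d$-dimensional models, the optimal error over all parameterizations is $(d+\gamma^2+o(1))/(4n^2)$, where $\gamma$ is Efron's statistical curvature. The influence function attains it in suitable coordinates.

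## 1 Introduction

Data protection laws let individuals withdraw their records, and retraining after each withdrawal is expensive. For models inferred by Markov chain Monte Carlo (MCMC), the trained object is a set of posterior samples, and a forgetting algorithm has to edit these samples.

Fu, He, Xu and Tao [1] propose a simple edit. To remove a datum $z$ from a training set $S$ of size $n$, they add to every sample the vector
$$\Delta=\big(\mathbb E_{p(\theta|S)}\nabla^2_\theta\log p(\theta,S)\big)^{-1}\,\mathbb E_{p(\theta|S)}\nabla_\theta\log p(z|\theta).\tag{1}$$
They compute the KL divergence to the retrained posterior when both posteriors are Gaussian. They then apply the method to Gaussian mixtures and neural networks.

However, these models need not have Gaussian posteriors, even for large $n$. One may hope to handle them with a better vector, with added noise, or with a parameterization in which deletion looks more like a translation. The last option is very broad, since a parameterization may be discontinuous and may have any number of auxiliary coordinates.

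In this paper, we prove lower bounds that hold in every parameterization, for algorithms with unlimited computation and full access to the data.

- **A Gaussian posterior is necessary.** Under posterior concentration, if a shift with arbitrary noise has error $o(1/n)$, then bounded linear functionals of the model have asymptotically Gaussian posteriors (Theorem 4.1). For a mixture and a neural network, the error is therefore $\Omega(1/n)$, averaged over a short window of sample sizes (Theorem 6.1).
- **No continuous model beats the exponent two.** Without noise, the errors on data drawn from the model satisfy $\sum_n\sqrt{\varepsilon_n}=\infty$. This needs no smoothness, convexity, or finite dimension (Theorem 5.1).
- **The optimal constant is a curvature.** In regular models, the best error without noise is asymptotically $(d+\gamma^2)/(4n^2)$, and eq. (1) attains it in suitable coordinates (Theorem 5.2).

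The lower bounds all rest on the fact that shifts commute.

Sections 2 and 3 give the background. Section 4 treats shifts with noise, Section 5 treats shifts without noise, Section 6 gives the examples, and Section 7 concludes. The longer proofs are in the appendices.

## 2 Related Works

**Forgetting.** Guo *et al.* [3] combine influence functions with noise for point estimates. The closest work to ours is by Fu, He and Tao [2]. They show that the error of eq. (1) is within $O(n^{-3})$ of that of a locally optimal shift. They remark that a shift cannot be exact, but leave the error of the optimal shift unevaluated. We know of no earlier lower bound on it beyond explicit Gaussian calculations.

Other Bayesian methods use variational objectives [4, 5], reweighting [6], or affine maps of the samples [7]. Existing lower bounds concern memory and missing access to the retained data [8, 9], or utility [10]. They do not restrict the algorithms studied here.

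**Exponential families.** Ferguson [11] and Borges and Pfanzagl [12], following Dynkin, show that a one-parameter exponential family generated by a transformation group is of normal or gamma type. Lemma 4.2 is a relative of these results. Its maps need not preserve the family, may be random, act only approximately, and live on spaces that change with $n$. Its last step borrows the use of zero-free entire functions from Cramér's decomposition theorem [13].

**Random walks.** Lemma 5.1 is a quantitative form of the Choquet–Deny theorem [14]. Its proof combines the standard symmetrization of increments with an interpolation of Landau–Kolmogorov type.

**Statistical geometry.** Efron [15] introduces statistical curvature to describe second-order efficiency. Watanabe [16] describes the non-Gaussian posteriors of singular models.

## 3 Preliminaries

**Bayesian models.** The data space is standard Borel. The parameter space $\Theta$ is a standard Borel abelian group, such as $\mathbb R^D$ or a separable Banach space. A model consists of a prior $\pi$ and distributions $P_\theta$ with positive, jointly measurable densities $p(z|\theta)$.

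Datasets are multisets, and $p_S$ denotes the posterior given $S$. Except in Section 5.1, the data are i.i.d. from a distribution $P_0$ with positive density $p_0$.

A *parameterization* of a model is any model in which the random distribution $P_\theta$, $\theta\sim\pi$, has the same law. This includes measurable changes of coordinates, adding auxiliary coordinates, and removing symmetries. The posterior law of $P_\theta$ is the same in all parameterizations.

**Distances.** We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the total variation norm, and $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. Recall that
$$\|P-P'\|\le 2H,\qquad H^2\le \mathrm{KL}\le\chi^2,\qquad \|P-P'\|^2\le2\,\mathrm{KL}.$$
In a Hilbert space, for $u\neq0$ and a unit vector $v$,
$$\big\|u/\|u\|_2-v\big\|_2\le 2\|u-v\|_2.\tag{2}$$
The translate $\tau_vp$ is the law of $\theta+v$ for $\theta\sim p$. The symbol $dP'/dP$ is the density of the absolutely continuous part. Positive constants $c,C$ may change between lines.

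**Comparison of experiments.** We use a theorem of Blackwell and Le Cam [17, Chapter 3].

**Lemma 3.1.** *Fix $j$, and let $(P_0,\dots,P_j)$ and $(P'_0,\dots,P'_j)$ be tuples of probability measures depending on $n$. Suppose a Markov kernel maps the first tuple to the second up to $o(1)$ in total variation, and another kernel does the reverse. If $(dP_i/dP_0)_i$ converges in law under $P_0$, then $(dP'_i/dP'_0)_i$ has the same limit under $P'_0$.*

## 4 Limits of Additive Forgetting

This section defines the class of algorithms and shows that it needs Gaussian posteriors.

### 4.1 Additive Knowledge Removal

**Definition 4.1 (additive forgetting).** Let $S=R+z$, where $z$ is the datum to remove. An *additive algorithm* measurably assigns to $(R,z)$ a probability measure $\nu_{R,z}$ on $\Theta$, and adds an independent draw from it to the posterior sample. It is a *shift algorithm* if every $\nu_{R,z}$ is a point mass. For $|S|=n$, its errors are
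$$\varepsilon_n=\mathbb E\,\mathrm{KL}(\nu_{R,z}*p_S\,\|\,p_R),\qquad \delta_n^2=\mathbb E\,\|\nu_{R,z}*p_S-p_R\|^2\le2\varepsilon_n .$$

An $\varepsilon$-certificate in the sense of [1], valid for all datasets of size $n$, has $\varepsilon\ge\varepsilon_n$. We also use the error accumulated over a short window,
$$w_n=\sum_{n<N\le n+2\sqrt n}\delta_N .$$
If $\varepsilon_n=o(1/n)$, then $w_n\to0$.

### 4.2 Necessity of Gaussian Posteriors

Fix a bounded statistic $f$ with values in $\mathbb R^k$ and $P_0f=0$. Define
$$Y(\theta)=\sqrt n\,P_\theta f .$$
The posterior law of $Y$ does not depend on the parameterization.

**Assumption 4.1.** For some $c>0$,
$$\int H^2(P_\theta,P_0)\,dp_S=o_P(n^{-1/2}),\qquad \int e^{c|Y|^2}dp_S=O_P(1).$$

The first condition only asks for contraction faster than $n^{-1/4}$. It does not require a finite-dimensional model.

Rescale $f$ so that $|f|\le1/2$. Let $\mathbb B$ be the set of rational points in the closed unit ball of $\mathbb R^k$. For a probability measure $q$, define its *tilts* by $dq_a=e^{a\cdot Y-\Lambda(a)}dq$, where $\Lambda(a)$ normalizes. We first show that many deletions together implement a tilt.

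**Lemma 4.1.** *Suppose Assumption 4.1 holds and $w_n\to0$. Let $q=p_S$. For each $a\in\mathbb B$ there are random probability measures $\nu_a,\nu'_a$ such that*
$$\|\nu_a*q-q_a\|+\|\nu'_a*q_a-q\|\to0\tag{3}$$
*in probability. For a shift algorithm they are point masses.*

Appendix A proves this lemma. We add $\sqrt n$ biased data to create the tilt, add $\sqrt n$ oppositely biased data to cancel it, and then delete both groups.

The next lemma is deterministic. All of its objects, including $\Theta$, may depend on $n$.

**Lemma 4.2.** *Suppose $\sup_n\int e^{c|Y|^2}dq<\infty$, eq. (3) holds for each $a\in\mathbb B$, and $Y$ converges in law under $q$ to $Y_\infty$. Then $Y_\infty$ is Gaussian, possibly degenerate.*

*Let $\Sigma$ be its covariance. If each $\nu_a$ is a point mass at $v_a$, then $Y(\theta-v_a)-Y(\theta)\to-\Sigma a$ in $q$-probability.*

*Proof.* The moment bound makes $q$ and $q_a$ mutually contiguous. Below, $o(1)$ means convergence in probability under any of them. Put $M(a)=\mathbb E e^{a\cdot Y_\infty}$, so that $\Lambda(a)\to\log M(a)$.

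*Step 1: commutativity.* Let $q_{ab}=\nu_a*\nu_b*q=q_{ba}$. Up to vanishing error, convolution with $\nu_b$ maps $q$ to $q_b$ and each $q_a$ to $q_{ab}$. Convolution with $\nu'_b$ maps them back, because
$$\nu'_b*q_{ab}=\nu_a*(\nu'_b*\nu_b*q).$$
By Lemma 3.1, under $q_b$ the variables $\log(dq_{ab}/dq_b)+\Lambda(a)$ converge in law to $a\cdot Y_\infty$, jointly for any finite set of $a$.

Let $Y_b$ be the vector of these variables for $a=e_1,\dots,e_k$, set to zero where it is not finite. Then $Y_b$ converges in law to $Y_\infty$ under $q_b$, and
$$\log\frac{dq_{ab}}{dq}=a\cdot Y_b+b\cdot Y-\Lambda(a)-\Lambda(b)+o(1).$$
The left side is symmetric in $a$ and $b$. Hence
$$a\cdot(Y-Y_b)=b\cdot(Y-Y_a)+o(1).$$
Let $W$ be the matrix whose $i$-th row is $Y-Y_{e_i}$. It is tight under $q$, and the last display gives
$$Y_a=Y-Wa+o(1),\qquad W=W^T+o(1).\tag{4}$$

*Step 2: a product identity.* Pass to a subsequence along which $(Y,W)$ converges in law to $(Y_\infty,W_\infty)$. The limit law of $Y_a$ under $q_a$ is that of $Y_\infty$. Thus eq. (4) and uniform integrability give
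$$\mathbb E\big[e^{a\cdot Y_\infty}\psi(Y_\infty-W_\infty a)\big]=M(a)\,\mathbb E\,\psi(Y_\infty)$$
for bounded continuous $\psi$. This is an equality of measures, so it also holds when $\psi$ is an exponential.

Fix $a\in\mathbb B$ and put $G(u,v)=\mathbb E\exp(u\,a\cdot Y_\infty-v\,a^TW_\infty a)$. Use the tilt $xa$ and the function $\psi(t)=e^{y\,a\cdot t}$ to obtain
$$G(x+y,\,xy)=M(xa)\,M(ya),\qquad x\in\mathbb Q\cap[0,1],\ y\in\mathbb R.\tag{5}$$

*Step 3: absence of complex zeros.* Taking $x=0$ and $x=1$ shows that $G$ is finite on the lines $v=0$ and $v=u-1$. Their convex hull is $\mathbb R^2$. So $G$ is finite everywhere and extends to an entire function on $\mathbb C^2$.

By the identity theorem in each variable, eq. (5) holds for all complex $x,y$. Taking $y=\bar x$ gives
$$|M(xa)|^2=G(2\,\mathrm{Re}\,x,\ |x|^2)>0 .$$
Thus $x\mapsto M(xa)$ has no zeros. It is bounded by $Ce^{C|x|^2}$, so Hadamard's theorem makes it the exponential of a polynomial of degree at most two. Hence $a\cdot Y_\infty$ is Gaussian for all $a\in\mathbb B$, and $Y_\infty$ is Gaussian.

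*Step 4: the displacement.* Taking $y=-x$ in eq. (5) now gives $a^TW_\infty a=a^T\Sigma a$ almost surely. By symmetry, $W_\infty=\Sigma$. The subsequence was arbitrary, so $W=\Sigma+o(1)$.

For point masses, $(q_b,q_{ab})$ is within $o(1)$ in total variation of $(\tau_{v_b}q,\tau_{v_b}q_a)$. Comparing likelihood ratios gives $Y_b(\theta)=Y(\theta-v_b)+o(1)$. Eq. (4) then gives the last claim. ∎

**Remark 4.1.** Exponential tails would not suffice. If $Y=e^\theta$ has a gamma law with rate $2$, then all its tilts with $|a|\le1$ are translates in $\theta$.

**Theorem 4.1.** *Suppose Assumption 4.1 holds. For each $n$ in an infinite set, choose any parameterization and any additive algorithm, and suppose $w_n\to0$. Then, along this set, the bounded-Lipschitz distance from the posterior law of $Y$ to the family of Gaussian laws tends to zero in probability.*

*In particular, this holds if a single algorithm has $\varepsilon_n=o(1/n)$.*

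*Proof.* Otherwise, along a subsequence, the distance exceeds some $\eta>0$ with probability at least $\eta$. Enumerate $\mathbb B$, and let $\rho_n$ be the sum of the errors in eq. (3) with weights $2^{-j}$. By Lemma 4.1, $\rho_n\to0$ in probability.

We can therefore select one outcome for each large $n$ so that the distance exceeds $\eta$, the exponential moment stays bounded, and $\rho_n\to0$. The selected laws of $Y$ are tight. By Lemma 4.2 all their limit points are Gaussian, a contradiction. ∎

## 5 Optimal Knowledge Removal by Shifts

In the Gaussian location model, noise can supply the missing variance exactly. This section determines what is possible without noise, as in [1, 2].

### 5.1 Arbitrary Models

We first show that a datum which a shift can undo must have little influence.

**Lemma 5.1.** *Let $q_z$ be a random probability measure on $\Theta$ with mean $q$, and let $\eta=\mathbb E\|q_z-\tau_{u(z)}q\|$ for a measurable $u$. Then $\mathrm{Var}\,q_z(B)\le3\eta$ for every measurable set $B$.*

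*Proof.* Put $g(z)=q_z(B)-q(B)$ and $\sigma^2=\mathbb Eg^2$. Define operators on signed measures by $T=\mathbb E\,\tau_{u(z)}$ and $D=\mathbb E[g(z)\tau_{u(z)}]$. Translations commute, so for independent copies $z_i$,
$$DT^{j-1}=\mathbb E\Big[\Big(\frac1j\sum_{i\le j}g(z_i)\Big)\tau_{u(z_1)+\dots+u(z_j)}\Big].$$
This operator has norm at most $\sigma/\sqrt j$. Also $\|q-Tq\|\le\eta$. Therefore
$$\|Dq\|\le\|DT^Jq\|+\sum_{j=1}^J\|DT^{j-1}(q-Tq)\|\le\sigma\Big(\frac1{\sqrt{J+1}}+2\eta\sqrt J\Big).$$
Take $J=\lfloor1/(2\eta)\rfloor$, or let $J\to\infty$ if $\eta=0$. This gives $\|Dq\|\le2\sigma\sqrt{2\eta}$. Since $Dq$ has total mass zero and $|g|\le1$,
$$\sigma^2=\mathbb E[g(z)q_z(B)]\le Dq(B)+\frac\eta2\le\sigma\sqrt{2\eta}+\frac\eta2\le\frac{\sigma^2}2+\frac{3\eta}2 .$$
Rearranging gives the claim. ∎

**Theorem 5.1.** *Draw $\theta\sim\pi$, and draw the data i.i.d. from $P_\theta$. Suppose $\pi\{\theta:P_\theta=P\}=0$ for every distribution $P$. Then every shift algorithm satisfies $\sum_{N>n}\delta_N\ge1/12$ for all $n$. Consequently $\sum_n\sqrt{\varepsilon_n}=\infty$.*

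*Proof.* Let $S_N$ be the first $N$ data, and condition on $S_n$. The posterior is absolutely continuous with respect to the prior, so the posterior law of $P_\theta$ has no atoms. Choose an event $B$, determined by $P_\theta$, with posterior probability $1/2$.

The infinite data sequence determines $P_\theta$ almost surely. Hence the martingale $p_{S_N}(B)$ converges to $1_B(\theta)$, and its expected squared increments sum to $1/4$.

Apply Lemma 5.1 given $S_{N-1}$, with $u$ the negative of the algorithm's shift. It bounds the $N$-th expected squared increment by three times the expected total variation error at size $N$. Sum over $N>n$ and average over $S_n$. ∎

Thus no such model admits the rate $O(n^{-2}\log^{-2-\alpha}n)$ with $\alpha>0$.

### 5.2 Regular Models

The following assumption is a global version of the conditions in [1], with one more derivative.

**Assumption 5.1.** The model has a parameterization $\xi\in\mathbb R^d$ in which $h(\xi,z)=-\log p(z|\xi)$ and the negative log prior density are $C^4$ and strongly convex. Their derivatives of orders two to four are bounded. The constants do not depend on $z$, and $P_0$ belongs to the model.

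After an affine change, $P_0$ corresponds to $\xi=0$ and the Fisher information there is $I$. Write $s=-\nabla h(0,z)$ and $Q=\nabla^2h(0,z)$. The score $s$ is sub-Gaussian, because $\mathbb E e^{s\cdot\xi-C|\xi|^2}\le\int p(z|\xi)\,dz=1$. The usual identities $\mathbb Es=0$ and $\mathbb Ess^T=\mathbb EQ=I$ follow. The squared statistical curvature is
$$\gamma^2=\mathbb E\Big|Q-I-\sum_ls_l\,\mathbb E[s_lQ]\Big|^2 .$$

**Theorem 5.2.** *Suppose Assumption 5.1 holds.*

1. *In every parameterization, every shift algorithm satisfies*
$$\limsup_{n\to\infty} n^2\varepsilon_n\ge\frac{d+\gamma^2}4 .$$
*If $\delta_n=o(n^{-1/2})$, the same bound holds for the lower limit.*
2. *After a suitable smooth change of coordinates on $\mathbb R^d$, the shift (1) satisfies $n^2\varepsilon_n\to(d+\gamma^2)/4$.*

Appendix B contains the proof. Lemma 4.2 shows that any competitive parameterization contains vectors that act like ordinary translations of $\xi$. From these we build translation-invariant measures of the posterior's width. A datum changes the width, and no shift can change it back.

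**Remark 5.1.** Let $J(\xi)$ be the Fisher information. In the original coordinates, the proof gives the limit $(d+\gamma^2+|\nabla J(0)|^2)/4$ for eq. (1). So the algorithm of [1] is asymptotically optimal exactly when $\nabla J(0)=0$, as in every location family. In general, the optimal coordinates depend on $P_0$.

## 6 Examples

We now consider instances of the two model classes used in the experiments of [1].

**Gaussian mixture model.** Let $P_\theta=\frac1K\sum_{i=1}^K\mathcal N(\theta_i,I_d)$ with $K\ge2$ and independent priors $\theta_i\sim\mathcal N(0,\sigma^2I_d)$. The data come from $P_0=\mathcal N(0,I_d)$.

**Bayesian neural network.** The input $x$ is uniform on $\{e_1,e_2\}$. Two conditionally independent labels $y_1,y_2\in\{\pm1\}$ have logits $u_i\tanh(v\cdot x)$. The prior is $(u,v)\sim\mathcal N(0,\sigma^2I_4)$. Under $P_0$ the labels are fair coins.

**Theorem 6.1.** *For each of these models there are $c>0$ and $n_0$ with the following property. For $n\ge n_0$, every additive algorithm in every parameterization has $w_n\ge c$. Hence the average of $\varepsilon_N$ over $n<N\le n+2\sqrt n$ is at least $c^2/(8n)$.*

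*Leaving the samples unchanged gives $w_n=O(1)$.*

The proof is in Appendix C. It shows that the limiting posterior is not supported on an affine subspace lying inside the model's limiting cone, so it cannot be Gaussian.

For $K=1$ and the same data, Theorem 5.2 gives the optimal shift error $d/(4n^2)$. One redundant component thus costs at least a factor of order $n$. Ordering the labels does not help, since that is one of the parameterizations covered.

## 7 Conclusion

Forgetting by a shift is as accurate as the shape of the posterior allows. In regular models, the influence function of [1] is an optimal shift after a change of coordinates, and dimension and curvature determine its error. When a concentrating posterior is not asymptotically Gaussian, neither noise nor reparameterization gives error $o(1/n)$.

These bounds measure the error on the whole parameter, as in [1]. They do not cover variational forgetting or updates that depend on the sample being moved, such as affine maps and further MCMC steps. We do not claim a converse to Theorem 4.1.

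## Appendix A: Proofs in Section 4

*Proof of Lemma 4.1.* The argument uses one window at a time, so the parameterization and the algorithm may depend on $n$.

Let $r=\lfloor\sqrt n\rfloor$, $g=a\cdot f$ and $P_\pm=(1\pm g)P_0$. Draw $U_+\sim P_+^r$ and $U_-\sim P_-^r$, independently of each other and of $S$. Let $\nu_a$ be the convolution of the measures used to delete $U_-$ from $S+U_++U_-$, one datum at a time. Define $\nu'_a$ likewise by deleting $U_+$ from $S+U_+$.

*The deletions are accurate.* Consider the deletion at size $N$. The $N-1\ge n$ retained data include $j\le2r$ biased ones. After a random permutation, they have a density $\omega$ with respect to $P_0^{N-1}$.

Let $I,I'$ be independent uniform $j$-subsets of the positions. Since $P_0g=0$ and $P_0g^2\le1/4$,
$$\mathbb E_0\,\omega^2\le\mathbb E\,(5/4)^{|I\cap I'|}\le\sum_l\binom jl\Big(\frac{j}{4n}\Big)^l\le e^{j^2/(4n)}\le e .$$
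The density of the deleted datum has second moment at most $5/4$. By Cauchy–Schwarz, the expected error of this deletion is at most $2\delta_N$. Convolution contracts total variation, so the errors add:
$$\mathbb E\|\nu_a*p_{S+U_++U_-}-p_{S+U_+}\|+\mathbb E\|\nu'_a*p_{S+U_+}-p_S\|\le2w_n.\tag{6}$$

*The added data produce tilts.* Put
$$L_\pm(\theta)=\prod_{z\in U_\pm}\frac{p(z|\theta)}{p_0(z)},\qquad m_\pm=1\pm \frac{a\cdot Y}{\sqrt n},\qquad H_\theta=H(P_\theta,P_0).$$
Then $L_\pm/m_\pm^r$ is the likelihood ratio of $\tilde P_\pm^r$ to $P_\pm^r$, where $\tilde P_\pm=(1\pm g)P_\theta/m_\pm$. Eq. (2) gives $H(\tilde P_\pm,P_\pm)\le3H_\theta$. Since $H^2$ is subadditive over products,
$$\mathbb E_U|L_+-m_+^r|\le6\sqrt r\,H_\theta\,e^{|Y|},\qquad \mathbb E_U|L_+L_--(m_+m_-)^r|\le12\sqrt r\,H_\theta .$$
By Cauchy–Schwarz and Assumption 4.1, both right sides have $q$-integral $o_P(1)$.

Moreover, $m_+^r-e^{a\cdot Y}$ and $(m_+m_-)^r-1$ tend to zero uniformly for bounded $Y$, and are bounded by $2e^{|Y|}$. Hence
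$$\int|L_+-e^{a\cdot Y}|\,dq+\int|L_+L_--1|\,dq=o_P(1).$$
The normalizer $\int e^{a\cdot Y}dq$ is at least $1/\int e^{|Y|}dq$. So $\|p_{S+U_+}-q_a\|$ and $\|p_{S+U_++U_-}-q\|$ are $o_P(1)$. Together with eq. (6), this proves eq. (3). ∎

## Appendix B: Proofs in Section 5

Put $\kappa=d+\gamma^2$. By least squares,
$$\kappa=\min_{N_1,\dots,N_d}\mathbb E\Big|Q-\sum_ls_lN_l\Big|^2,$$
where the minimum is over symmetric matrices.

Let $X=\sqrt n\,\xi$. Its posterior given $n$ data is $c$-strongly log-concave. Its mode has norm at most $C(1+|m_n|)$, where $m_n=n^{-1/2}\sum_is(z_i)$. Thus it has uniformly sub-Gaussian tails about a point whose moments are all bounded. By the Bernstein–von Mises theorem [18, Theorem 10.1], it is within $o_P(1)$ of $\mathcal N(m_n,I)$ in total variation.

*Proof of Theorem 5.2, part 1.* A finite upper limit implies $\delta_n=O(1/n)$, so we may assume $\delta_n=o(n^{-1/2})$.

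Let $|R|=n$ and $q=p_R$. Let $q_z$ be the processed model for $R+z$, and put $\varepsilon(R)=\mathbb E_z\mathrm{KL}(q_z\|q)$. It suffices to show that $\Pr(n^2\varepsilon(R)<\kappa/4-\eta)\to0$ for every $\eta>0$. Suppose this fails.

*Step 1: translations of $X$.* The map $\xi\mapsto P_\xi$ is injective by strong convexity, so $X$ is a measurable function of $\theta$.

Truncate $s$, center it, and multiply it by a matrix. This gives $f$ with $|f|\le1/2$, $\mathbb Ef=0$ and $\mathbb E[fs^T]=\beta I$ for some $\beta>0$. Then $Y=\beta X+o(1)$ uniformly for bounded $X$. Also $H^2(P_\xi,P_0)\le C|\xi|^2$ and $|Y|\le C|X|$, so Assumption 4.1 holds.

As in Theorem 4.1, select a subsequence of outcomes along which:

- $n^2\varepsilon(R)<\kappa/4-\eta$;
- $\int e^{c|X|^2}dq$ is bounded, and $X$ converges in law to some $\mathcal N(m,I)$;
- eq. (3) holds with point masses for every element of $\mathbb B$.

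By eq. (3) and Lemma 4.2, for each $a\in\beta\mathbb B$ there is a $v$ with
$$\lambda:=\log\frac{d\tau_vq}{dq}=a\cdot(X-m)-\frac{|a|^2}2+o(1),\qquad X':=X(\cdot-v)=X-a+o(1).\tag{7}$$
These relations hold in probability under both $q$ and $\tau_vq$, which are mutually contiguous.

*Step 2: invariant functionals.* Take $\psi\in C_c^\infty(\mathbb R)$. Set $\Psi(x,y)=x\,\psi(\log(y/x))$, with $\Psi=0$ if $xy=0$. By homogeneity,
$$\mathcal F(p)=\int\Psi(dp,\,d\tau_vp)$$
is well defined. Since translations commute, $\mathcal F(\tau_up)=\mathcal F(p)$ for all $u$. In particular $\mathcal F(q_z)=\mathcal F(p_{R+z})$.

The gradient of $\Psi$ is bounded and its Hessian is $O(1/(x+y))$. So its first-order Taylor remainder between points $\mathbf x,\mathbf x'$ is at most $C|\mathbf x-\mathbf x'|^2/(|\mathbf x|+|\mathbf x'|)$. Integrating gives, for $q'\ll q$,
$$\mathcal F(q')-\mathcal F(q)=\int\Phi\,d(q'-q)+O(H^2(q',q)),\tag{8}$$
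where
$$\Phi(\theta)=(\psi-\psi')(\lambda(\theta))+e^{-\lambda(\theta+v)}\psi'(\lambda(\theta+v)).$$
This function is uniformly bounded. By eq. (7), $\Phi=\Phi_\infty(X-m)+o(1)$. Here $\Phi_\infty(x)$ is the same expression with $\lambda(\theta)$ replaced by $a\cdot x-|a|^2/2$ and $\lambda(\theta+v)$ by $a\cdot x+|a|^2/2$.

*Step 3: the effect of one datum.* Restrict to $|s(z)|\le L$. We have $dp_{R+z}\propto e^\ell dq$, with
$$\ell=n^{-1/2}s\cdot X-\tfrac1{2n}X^TQX+O(n^{-3/2}|X|^3).$$
Writing $\ell'=\ell(\cdot-v)$,
$$\mathcal F(p_{R+z})=\int\Psi(e^\ell dq,\ e^{\ell'}d\tau_vq)\Big/\int e^\ell dq .$$
The derivatives up to order three of $(\alpha,\alpha')\mapsto\Psi(e^\alpha x,e^{\alpha'}y)$ are bounded by $C\min(e^\alpha x,e^{\alpha'}y)$. Expanding to second order therefore leaves a remainder of at most $C\int|\ell|^3e^{|\ell|}dq=O(n^{-3/2})$. Hence
$$\mathcal F(p_{R+z})-\mathcal F(q)=n^{-1/2}b_n\cdot s+n^{-1}\big(s^TB_ns+\langle C_n,Q\rangle\big)+O(n^{-3/2}).$$

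The coefficients are fixed polynomials in moments of $X$ and in integrals $\int\chi(\lambda)P(X,X')\,dq$, with $\chi\in C_c^\infty$ and $P$ a polynomial. On the support of $\chi$ we have $dq\le C\,d\tau_vq$, so the integrands are uniformly integrable. By eq. (7), the coefficients converge to their values for $q=\mathcal N(m,I)$ and $v=a$.

In that Gaussian case, a linear tilt is a translation and leaves $\mathcal F$ unchanged. So the limit of $s^TB_ns$ is zero. Let $\zeta\sim\mathcal N(0,I)$. Applying eq. (8) to linear tilts gives $\mathrm{Cov}(\Phi_\infty(\zeta),\zeta)=0$, and applying it to quadratic tilts identifies the limit of $C_n$. Thus, uniformly for $|s|\le L$,
$$n\big(\mathcal F(q_z)-\mathcal F(q)\big)=\sqrt n\,b_n\cdot s-\tfrac12\mathrm{Cov}\big(\Phi_\infty(\zeta),\zeta^TQ\zeta\big)+o(1),\tag{9}$$
with $b_n$ bounded. Eqs. (8) and (9) extend to finite linear combinations of such functionals.

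*Step 4: the choice of functionals.* Let $\psi(t)$ approach $e^{t/2}$ through smooth cutoffs. Then $\Phi_\infty(\zeta)$ tends in $L^2$ to $e^{-|a|^2/4}\cosh(a\cdot\zeta/2)$. Letting $a\to0$ along rational directions shows that linear combinations approximate every quadratic form in $\zeta$, up to constants.

Let $(E_j)$ be an orthonormal basis of the symmetric matrices. The variables $\zeta^TE_j\zeta/\sqrt2$ have identity covariance. Given $\rho\in(0,1)$, choose combinations $\mathcal F_j$ with
$$\mathrm{Var}\big(\Phi_{j,\infty}(\zeta)-\zeta^TE_j\zeta/\sqrt2\big)\le\rho^2 .$$
Put $D_j=\mathcal F_j(q_z)-\mathcal F_j(q)$. By eq. (9),
$$nD_j=\sqrt n\,b_{n,j}\cdot s-\langle E_j,Q\rangle/\sqrt2+O(\rho)+o(1).$$
Let $\kappa_L$ be the least-squares minimum defining $\kappa$, with the expectation restricted to $|s|\le L$. Then $\kappa_L\to\kappa$ as $L\to\infty$, and
$$n\,\big(\mathbb E[|D|^2;\,|s|\le L]\big)^{1/2}\ge\sqrt{\kappa_L/2}-C\rho-o(1).\tag{10}$$

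For a unit vector $u$, the function $\varphi=\sum_ju_j\Phi_j$ is bounded and has $q$-variance at most $1+C\rho+o(1)$. Write $\mathrm{KL}=\mathrm{KL}(q_z\|q)$. The Donsker–Varadhan inequality gives
$$t\int\varphi\,d(q_z-q)\le\mathrm{KL}+\tfrac{t^2}2\mathrm{Var}_q\varphi+C_\rho t^3,\qquad 0\le t\le2.$$
If $\mathrm{KL}\le1$, take $t=\sqrt{2\,\mathrm{KL}}$ and use eq. (8). This gives
$$|D|\le(1+C\rho+o(1))\sqrt{2\,\mathrm{KL}}+C_\rho\,\mathrm{KL}.$$
On $|s|\le L$ we have $D\to0$ uniformly. Considering separately $\mathrm{KL}\ge|D|^2$ and $\mathrm{KL}<|D|^2$, we obtain $2\,\mathrm{KL}\ge(1-C\rho-o(1))|D|^2$ there.

Combine this with eq. (10), then let $\rho\to0$ and $L\to\infty$. The result is $\liminf n^2\varepsilon(R)\ge\kappa/4$, a contradiction. ∎

*Proof of Theorem 5.2, part 2.*

*Step 1: the coordinates.* Let $\Gamma^l_{ij}$ be symmetric in $i,j$, and set
$$\xi_l=\theta_l+\tfrac12\chi(\theta/r)\sum_{i,j}\Gamma^l_{ij}\theta_i\theta_j .$$
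Here $\chi$ is a smooth compactly supported cutoff equal to one near zero. For small $r$ this map is a bi-Lipschitz diffeomorphism.

We work in $\theta$ and put $F=-\log p(\theta,S)$. The derivatives of $h$ of orders two to four are bounded by $C(1+|s(z)|)$. The posteriors satisfy log-Sobolev and Poincaré inequalities with constant $C/n$, by the Bakry–Émery criterion and the Lipschitz change of variables [19].

*Step 2: the error of eq. (1).* Take $z=z_1$. Write $\mathbb E_S$ for posterior expectation. Let $Z$ denote data-dependent quantities whose moments are all bounded in $n$.

The Cramér–Rao and Poincaré inequalities give $(\mathbb E_S\nabla^2F)^{-1}\preceq\mathrm{Cov}_S(\theta)\preceq CI/n$. Hence $|\Delta|\le Z/n$. By posterior concentration and the law of large numbers, $n\Delta\to-s(z)$ in probability.

With $U(\theta)=F(\theta+\Delta)-F(\theta)-h(\theta+\Delta,z)$, the error is
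$$\mathrm{KL}=\log\mathbb E_S\,e^{-(U-\mathbb E_SU)} .$$
Taylor's theorem gives $\nabla U=\nabla^2F\,\Delta-\nabla h+O(Z/n)$. By eq. (1), $|\mathbb E_S\nabla U|\le Z/n$. It also gives $|\nabla^2U|\le Z$ and
$$\nabla^2U=-A_n+O\big(Z(|\theta|+1/n)\big),\qquad A_n=\nabla^2h(0,z)-\nabla^3F(0)[\Delta].$$
Integrating twice, with $\bar\theta=\mathbb E_S\theta$,
$$U=\text{const}-\tfrac12(\theta-\bar\theta)^TA_n(\theta-\bar\theta)+O\big(Z(|\theta|/n+|\theta|^3)\big).$$

Let $A$ be the limit in probability of $A_n$. Asymptotic normality and the tail bounds give $n^2\mathrm{Var}_SU\to|A|^2/2$. Since $|U-\mathbb E_SU|\le Z(1+n|\theta|^2)/n$, they also give $\mathrm{KL}=\frac12\mathrm{Var}_SU+O_P(n^{-3})$.

The log-Sobolev inequality for the retrained posterior gives $\mathrm{KL}\le(C/n)\,\mathbb E_S|\nabla U|^2\le Z/n^2$. So $n^2\,\mathrm{KL}$ is uniformly integrable, and $n^2\varepsilon_n\to\mathbb E|A|^2/4$.

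*Step 3: the choice of $\Gamma$.* Let $T=\mathbb E\nabla^3_\xi h(0,z)$. The change of coordinates replaces $Q_{ij}$ by $Q_{ij}-\sum_l\Gamma^l_{ij}s_l$, and $T_{ijl}$ by $T_{ijl}+\Gamma^l_{ij}+\Gamma^i_{jl}+\Gamma^j_{il}$. Hence
$$A_{ij}=Q_{ij}+\sum_l\big(T_{ijl}+\Gamma^i_{jl}+\Gamma^j_{il}\big)s_l .$$
Put $J_{ijl}=T_{ijl}+\mathbb E[Q_{ij}s_l]$, which equals $\partial_lJ_{ij}(0)$. Choose $\Gamma^i_{jl}=-\frac12(J_{ijl}+J_{ilj}-J_{jli})$. Then $\Gamma^i_{jl}+\Gamma^j_{il}=-J_{ijl}$, so $A=Q-\sum_ls_l\,\mathbb E[s_lQ]$ and $\mathbb E|A|^2=\kappa$.

The choice $\Gamma=0$ gives $\mathbb E|A|^2=\kappa+|\nabla J(0)|^2$, which proves Remark 5.1. ∎

## Appendix C: Proofs in Section 6

For a bounded centered statistic $f$, write $\mu(\theta)=P_\theta f$ and $V(r)=\pi(|\mu|\le r)$.

**Lemma C.1.** *Suppose that*

- *(i) $0<V(2r)\le CV(r)$ for all $r>0$, and*
- *(ii) $\chi^2(P_0\|P_\theta)\le C|\mu|^2$ whenever $|\mu|\le c$.*

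*Then Assumption 4.1 holds, and leaving the samples unchanged gives $\delta_n=O(n^{-1/2})$.*

*Moreover, let $\mathcal K$ be compact with $\pi(\mu\in r\mathcal K)\ge cV(r)$ for small $r$. Then $1/p_S(Y\in\mathcal K)=O_P(1)$.*

*Proof.* Let $L=\prod_ip(z_i|\theta)/p_0(z_i)$ and $V_n=V(n^{-1/2})$. For bounded $Y$ and large $n$, condition (ii) gives $\mathbb E[1/L]=(1+\chi^2)^n\le C$. By Jensen's inequality,
$$\mathbb E\Big[V_n\Big/\int_{Y\in\mathcal K}L\,d\pi\Big]\le C.\tag{11}$$
This applies in particular when $\mathcal K$ is the unit ball.

Let $G_t$ be the event $|n^{-1/2}\sum_if(z_i)|\le t$. Hoeffding's inequality gives a constant $c_1>0$ such that $\Pr(G_t^c)\le Ce^{-c_1t^2}$ and
$$\mathbb E[1_{G_t}L]=P_\theta^n(G_t)\le Ce^{-c_1|Y|^2}\quad\text{when }|Y|\ge2t .$$
Summing condition (i) over dyadic shells gives $\int e^{-c_1|Y|^2/2}d\pi\le CV_n$. Therefore
$$\mathbb E\Big[1_{G_t}\int_{|Y|\ge2t}L\,d\pi\Big]\le Ce^{-2c_1t^2}V_n.\tag{12}$$

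By eq. (11), $\int L\,d\pi\ge e^{-c_1t^2}V_n$ except with probability $Ce^{-c_1t^2}$. Hence $\mathbb E\,p_S(|Y|\ge2t)\le Ce^{-c_1t^2}$. Condition (ii) and $H^2\le2$ give $H^2(P_\theta,P_0)\le C|\mu|^2$ for all $\theta$. So $\mathbb E\int H^2dp_S=O(1/n)$, and Assumption 4.1 follows.

Apply eq. (2) in $L^2(p_R)$ to $u=\sqrt{p(z|\theta)/p_0(z)}$ and $v=1$. This gives $\mathbb E_z\|p_{R+z}-p_R\|^2\le16\int H^2dp_R$, which proves the bound on $\delta_n$.

Finally, eq. (12) and $\mathbb EL=1$ give $\mathbb E[1_{G_t}\int L\,d\pi]\le C_tV_n$. So $\int L\,d\pi=O_P(V_n)$, and eq. (11) gives the last claim. ∎

*Proof of Theorem 6.1.* For each model we verify (i) and (ii), and find two compact sets $\mathcal K_1,\mathcal K_2$ as in Lemma C.1. The bound for unchanged samples then follows from that lemma.

Suppose the lower bound on $w_n$ fails. Then $w_n\to0$ along some sequence of sample sizes, parameterizations and algorithms. By Theorem 4.1 and Lemma C.1, we can select datasets along which the law of $Y$ converges to a Gaussian law $\mathcal G$ that charges both $\mathcal K_1$ and $\mathcal K_2$. The support of $\mathcal G$ is an affine subspace, so it contains a line meeting both sets. We show that this is impossible.

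*Gaussian mixture model.* Take $f_0=1-2^{d/2}e^{-|z|^2/2}$ and $f_j=e^{1/2}\sin z_j$ for $1\le j\le d$. Then
$$\mu_0=\frac1K\sum_i\big(1-e^{-|\theta_i|^2/4}\big)\ge0,\qquad \mu_j=\frac1K\sum_i\sin\theta_{ij}.$$
Let $\bar\theta$ be the mean of the centers, $u=\frac1K\sum_i|\theta_i-\bar\theta|^2$, and $\omega=|\bar\theta|^2+u$. Small $|\mu|$ forces small $\omega$. In that region
$$\mu_0=\omega/4+O(\omega^2),\qquad \mu_j=\bar\theta_j+O(\omega^{3/2}),$$
so $|\mu|\asymp|\bar\theta|+u$.

When all $|\theta_i|\le1$, the ratio $\rho=p(z|\theta)/p_0(z)$ satisfies
$$\rho\ge e^{-|z|-1/2},\qquad |\rho-1|\le|\bar\theta||z|+C\omega(1+|z|^2)e^{|z|}.$$
So $\chi^2=\mathbb E_0[(\rho-1)^2/\rho]\le C|\mu|^2$, which is (ii).

Under the prior, $\bar\theta$ is Gaussian and $u$ is an independent multiple of a $\chi^2_{d(K-1)}$ variable. Hence $V(r)\asymp r^{d(K+1)/2}$ for small $r$, which gives (i).

The events $\{|\bar\theta|\le r,\ u\le r\}$ and $\{|\bar\theta|\le r,\ 8r\le u\le9r\}$ have probabilities of this same order. We may therefore take
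$$\mathcal K_1=\{|y|\le C,\ y_0\le1/2\},\qquad \mathcal K_2=\{|y|\le C,\ y_0\ge1\}.$$
A line meeting both sets contains points with $y_0<0$. But $\mathcal G$ is supported on $y_0\ge0$, a contradiction.

*Bayesian neural network.* Put $t_j=\tanh v_j$ and $\Omega=ut^T$. Take $f_{ij}=4y_i1\{x=e_j\}$, so that
$$\mu_{ij}=2\tanh(\Omega_{ij}/2)=\Omega_{ij}+O(|\Omega|^3).$$
Condition (ii) holds because the data space is finite and the probabilities are smooth in $\Omega$.

Both $\pi(|u|\le\alpha)$ and $\pi(|t|\le\alpha)$ are $O(\alpha^2)$. Since $|\Omega|=|u||t|$, a dyadic decomposition gives $V(r)\le Cr^2\log(1/r)$ for small $r$. For the reverse bound, consider the disjoint events
$$u\in[2^{-l},2^{1-l})^2,\qquad t\in[2^lr,2^{l+1}r)^2,\qquad 1\le l\le\log_2(1/r)-2 .$$
Each has probability at least $cr^2$, and on each $\mu\in r\mathcal K_1$, where $\mathcal K_1=[1/2,4]^{2\times2}$. Thus $V(r)\asymp r^2\log(1/r)$. This proves (i) and the mass condition for $\mathcal K_1$.

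Let $\mathcal K_2$ be $\mathcal K_1$ with the off-diagonal signs reversed. Reversing the signs of $u_2$ and $v_2$ proves the mass condition for it.

Since $\det\Omega=0$, the law $\mathcal G$ is supported on singular matrices. But a segment from $\mathcal K_1$ to $\mathcal K_2$ contains a triangular matrix with positive diagonal, a contradiction.

Finally, the window has at most $2\sqrt n$ terms and $\varepsilon_N\ge\delta_N^2/2$. Cauchy–Schwarz turns $w_n\ge c$ into the stated bound on the average of $\varepsilon_N$. ∎
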